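\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{{}^C\!D^{\eta}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\title{Almost sure approximate controllability of time-fractional stochastic Navier--Stokes equations with fractional dissipation by a localized force}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic Navier--Stokes equations with a Caputo derivative of order $\eta\in(1/2,1)$ and spectral fractional dissipation of order $\alpha\in(1,2)$, in a smooth bounded domain of dimension two or three with no-slip walls. The convection term is kept in full, and the control acts in an arbitrarily small open set. The initial state and the noise have subcritical Sobolev regularity. The noise coefficient is Lipschitz on bounded sets and satisfies a growth condition which covers bounded noise and scalar linear noise. We construct a control with continuous paths for which a unique mild solution exists on the whole time interval and ends, almost surely, within a prescribed distance of any given target determined before the final time. If the initial state is bounded and the noise is bounded in a sufficiently high Sobolev norm, approximate controllability also holds in $L^p$, with controls that have moments of all orders. The proofs combine a quantitative Runge approximation for the fractional Stokes operator with a delayed feedback.
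\end{abstract}

\section{Introduction}

The mathematical theory of randomly forced Navier--Stokes equations goes back to Bensoussan and Temam \cite{BT}. Much of it rests on It\^o's formula for the kinetic energy. That tool is lost when memory is modelled by a Caputo derivative, because the velocity is then no longer a semimartingale.

Time-fractional models are therefore usually treated through mild solutions. Carvalho-Neto and Planas \cite{CP} studied the deterministic equations in the whole space. Zou, Lv and Wu \cite{ZLW} considered fractional noise, and Xu and Caraballo \cite{XC} treated stochastic Stokes models with delay. Daw and Lechiheb \cite{DL} recently developed a theory for additive Hermite noise, and they list global existence among the open questions.

Controllability is well understood for the classical deterministic equations. Agrachev and Sarychev \cite{AS} and Shirikyan \cite{Sh} obtained approximate controllability on the torus with finitely many modes. Huang, Liu and Zhuo \cite{HLZ} have now solved Lions' problem for a localized force and no-slip walls. Buffe, Duca and Parada \cite{BDP} have treated localized finite-dimensional forces on the torus. Both of these works rely on carrying fluid particles through the control region, a mechanism tied to the first-order time derivative. For Caputo derivatives, Xi et al.\ \cite{Xi} studied a deterministic problem with delay.

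The closest work is that of Chaudhary, Reich and Nieto \cite{CRN}, whose model we adopt. Their existence result (Theorem 1 there) assumes that the quadratic term $G$ satisfies $\|G(z)\|_{H^{-1}}\le C_1\|z\|_{L^2}^2$. Their controllability result (Theorem 2 there) assumes in addition that $G$ and the noise coefficient are uniformly bounded and that the linear system is approximately controllable. These hypotheses exclude the convection term. Indeed, under the concentration $z\mapsto\lambda^{d/2}z(\lambda\,\cdot)$ the left side of the inequality can grow like $\lambda^{d/2}$ while the right side stays fixed. Moreover, a uniformly bounded quadratic map is zero.

We remove the hypotheses on $G$, and for a localized force we need no controllability hypothesis. Let $\cO\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected open set with $C^\infty$ boundary, let $\omega\subset\cO$ be any nonempty open set, and let $T,\nu>0$. We consider
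\begin{equation}\label{pde}
\begin{aligned}
&\partial_t^\eta z+\nu A^{\alpha/2}z+(z\cdot\nabla)z+\nabla\mathsf p=\mathbf 1_\omega v+\hbar(t,z)\frac{dW}{dt}\quad\text{in }(0,T]\times\cO,\\
&\nabla\cdot z=0,\qquad z|_{\partial\cO}=0,\qquad z(0)=z_0 .
\end{aligned}
\end{equation}
Here $\alpha\in(1,2)$, $\mathsf p$ is the pressure and $v$ is the control. As in \cite{CRN}, $A^{\alpha/2}$ is the spectral power of the Stokes operator, and the boundary condition is imposed through $A$.

Let $\eta\in(1/2,1)$, let $z_0$ have the regularity $\beta$ specified in \eqref{beta}, and let $\hbar$ satisfy conditions (1)--(3) of Section 3. With no smallness assumption, we prove the following.
\begin{itemize}
\item A suitable control makes the solution exist on $[0,T]$ and follow, outside $\omega$, any continuous adapted process of the same regularity starting at $z_0$. The error is at most $\eps$, uniformly in time and almost surely (Theorem \ref{T1}).
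\item Every finite-energy target $z_T$ determined before time $T$ can be reached in the sense that $\|z(T)-z_T\|_{L^2(\cO)}\le\eps$ almost surely (Theorem \ref{T2}). This is stronger than approximation in $p$-th mean.
\item If $z_0$ is bounded and $\hbar$ is bounded in a sufficiently high Sobolev norm, approximation in $p$-th mean is achieved by controls with moments of all orders (Theorem \ref{T3}). These belong to the admissible class of \cite{CRN}.
\end{itemize}
Without noise the results hold for all $\eta\in(0,1)$, and we know of no earlier proof even in that case. We do not claim moment bounds for the controls in Theorems \ref{T1} and \ref{T2}, and we do not treat the abstract control operators of \cite{CRN}.

The idea is to write $z=w+\zeta$, with $\zeta$ solenoidal and supported in $\omega$. Shifts of this kind are familiar from \cite{AS,Sh}. The Caputo derivative of $\zeta$ and all convection terms containing $\zeta$ are supported in $\omega$, so the control can compensate for them. The nonlocal term $A^{\alpha/2}\zeta$ remains, and it acts on $w$ throughout $\cO$. Lemma \ref{runge} shows that the forces produced in this way are dense, and estimates their cost.

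This is a Runge property. For the fractional Laplacian such properties are due to Dipierro, Savin and Valdinoci \cite{DSV} and Ghosh, Salo and Uhlmann \cite{GSU}; see \cite{LZ} for the spectral Laplacian. Quantitative versions were proved by R\"uland and Salo \cite{RS} and Garc\'ia-Ferrero and R\"uland \cite{GR}. Our proof for the Stokes operator borrows the use of moments from \cite{GR,FGKU}, the Poisson kernel from \cite{CS}, and the harmonic lifting from proofs of spectral inequalities such as \cite{AEWZ}.

Lemmas \ref{prod}--\ref{holder} give the local theory of Lemma \ref{local}. Lemma \ref{causal} turns spatial approximations into a feedback which cancels convection and noise path by path, up to a fixed error. Lemmas \ref{local}--\ref{refer} yield Theorem \ref{T1}, on which Theorems \ref{T2} and \ref{T3} rest.

\section{Notations and preliminaries}

The letter $c$ denotes positive deterministic constants which may change from line to line. For an open set $D\subset\cO$, let $\cV(D)$ be the space of smooth solenoidal fields with compact support in $D$. Let $H$ be the closure of $\cV(\cO)$ in $L^2(\cO)^d$, with norm $\|\cdot\|$, and let $P$ be the Helmholtz projection. We set
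\[
A=-P\Delta,\quad D(A)=H\cap (H^2\cap H_0^1)(\cO)^d,\qquad \Lambda=A^{1/2},\qquad A_\alpha=\nu\Lambda^\alpha .
\]
Let $(e_k)$ be an orthonormal basis of $H$ with $\Lambda e_k=\lambda_ke_k$, and let $P_N$ project onto the modes with $\lambda_k\le N$. For $s\in\mathbb R$, let $\cH^s$ be the Hilbert space with norm $\|x\|_s=\|\Lambda^sx\|$. We identify its dual with $\cH^{-s}$.

We recall that $\cH^s\subset H^s(\cO)^d$ continuously for $s\ge0$, and that $P:H^s(\cO)^d\to\cH^s$ is bounded for $0\le s<1/2$; see \cite{FM,Te}. On $\cV(\cO)$ we have $A=-\Delta$, so $\cV(\cO)\subset\cH^s$ for every $s$.

The control space is $U=H_0^1(\omega)^d$, whose elements are extended by zero. We put $Cv=Pv$ and $G(z)=-P\dv(z\otimes z)$. Throughout the paper $\beta$ is a fixed number with
\begin{equation}\label{beta}
\max\Big\{\frac d4,\ 1+\frac d2-\alpha\Big\}<\beta<\alpha+\frac12 .
\end{equation}
Here $1+d/2-\alpha$ is the scaling-critical exponent. The value $\beta=3/2$ is allowed for all $\alpha\in(1,2)$ in both dimensions.

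\begin{lemma}\label{prod}
The map $P\dv:H^{s+1}(\cO)^{d\times d}\to\cH^s$ is bounded for $-1\le s<1/2$. There is $\sigma$ with $\max\{-1,\beta-\alpha\}<\sigma<\min\{1/2,\beta-1\}$ such that
\[
\|z\otimes w\|_{H^{\sigma+1}}\le c\|z\|_\beta\|w\|_\beta .
\]
In particular, $G:\cH^\beta\to\cH^\sigma$ is Lipschitz on bounded sets.
\end{lemma}

\begin{proof}
The first claim holds for $s=-1$ by duality and for $0\le s<1/2$ by the boundedness of $P$. The other values follow by interpolation. By \eqref{beta} and $\alpha>1$, we can choose $\sigma$ in the stated interval with $\sigma+1<2\beta-d/2$. Multiplication is bounded from $H^\beta\times H^\beta$ to $H^r$ whenever $0\le r\le\beta$ and $r<2\beta-d/2$ \cite{BH}.
\end{proof}

Let $(\Sigma,\mu,\{\mu_t\},\mathcal P)$ satisfy the usual conditions and carry a cylindrical Wiener process $W=(W_k)$ on $\ell^2$. A $Q$-Wiener process is covered by absorbing $Q^{1/2}$ into $\hbar$. We write $L_2^s$ for the Hilbert--Schmidt operators from $\ell^2$ to $\cH^s$. The $\sigma$-field generated by $\bigcup_{t<T}\mu_t$ is denoted by $\mu_{T-}$. It equals $\mu_T$ when the filtration is generated by $\mu_0$ and $W$. The initial state $z_0$ is always a $\mu_0$-measurable $\cH^\beta$-valued random variable. After projection, \eqref{pde} reads
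\begin{equation}\label{eq}
\D z=-A_\alpha z+G(z)+Cv+\hbar(t,z)\frac{dW}{dt},\qquad z(0)=z_0 ,
\end{equation}
where $\D x=I^{1-\eta}x'$ and $I^{1-\eta}$ is convolution with $t^{-\eta}/\Gamma(1-\eta)$.

In terms of the Mittag-Leffler functions, put
\[
M_\eta(t)=E_{\eta,1}(-t^\eta A_\alpha),\qquad K(t)=t^{\eta-1}E_{\eta,\eta}(-t^\eta A_\alpha).
\]
Then $K'(t)=t^{\eta-2}E_{\eta,\eta-1}(-t^\eta A_\alpha)$. For $0<\eta<1$ and each real $r$, one has $|E_{\eta,r}(-x)|\le c/(1+x)$ for $x\ge0$ \cite[Theorem 1.6]{Po}. Hence $M_\eta$ is bounded and strongly continuous on $\cH^\beta$, and for $\beta-\alpha<s\le\beta$,
\begin{equation}\label{kernel}
\|K(t)x\|_\beta+t\|K'(t)x\|_\beta\le c\,t^{a(s)-1}\|x\|_s,\qquad a(s):=\eta\Big(1-\frac{\beta-s}{\alpha}\Big).
\end{equation}
Taking Laplace transforms in each mode also gives
\begin{equation}\label{inverse}
x=K*(\D x+A_\alpha x)\qquad\text{if }x\in C^1([0,T];\cH^6),\ x(0)=0 .
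\end{equation}

For a path $X$ in a Hilbert space $Y$, let $[X]_{\theta,t}$ be its $\theta$-H\"older seminorm on $[0,t]$, and let $[X]_\theta=[X]_{\theta,T}$. The paths with $X(0)=0$ and $[X]_\theta<\infty$ form the space $C_0^\theta(Y)$. The next two lemmas are standard, and we include their short proofs.

\begin{lemma}\label{bdg}
Let $0<\theta<1/2$, let $\Psi$ be a progressively measurable $L_2^s$-valued process with bounded paths, and let $X=\int_0^\cdot\Psi\,dW$. Then $X\in C_0^\theta(\cH^s)$ almost surely. There are $c$ and $q_0$, depending only on $\theta$ and $T$, such that
\[
\E[X]_\theta^q\le(cq)^q\,\E\int_0^T\|\Psi\|_{L_2^s}^q\,dt,\qquad q\ge q_0 .
\]
If $\Psi$ is bounded by a deterministic constant, then $[X]_\theta$ has a finite exponential moment.
\end{lemma}

\begin{proof}
Let $\Delta_{j,i}$ be the increments of $X$ over the dyadic intervals of length $2^{-j}T$. Chaining gives
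\[
[X]_\theta\le c\sum_j2^{j\theta}\Big(\sum_i\|\Delta_{j,i}\|_s^q\Big)^{1/q}.
\]
The Burkholder inequality holds with constant $(cq)^q$ \cite[Lemma 7.2]{DZ}. With H\"older's inequality it yields
\[
\sum_i\E\|\Delta_{j,i}\|_s^q\le(cq)^q2^{-j(q/2-1)}\E\int_0^T\|\Psi\|_{L_2^s}^q\,dt .
\]
We choose $q_0$ with $\theta+1/q_0<1/2$ and sum over $j$. The other claims follow by localization and by expanding the exponential.
\end{proof}

\begin{lemma}\label{holder}
Let $\beta-\alpha<s\le\beta$ and $1-a(s)<\theta<1$. For $X\in C_0^\theta(\cH^s)$, the formula
\[
\cK X(t)=K(t)X(t)-\int_0^tK'(r)\big(X(t)-X(t-r)\big)\,dr,\qquad \cK X(0)=0,
\]
defines a continuous path in $\cH^\beta$, and $\|\cK X(t)\|_\beta\le c[X]_{\theta,t}$. If $X=\int_0^\cdot f\,dt$ with $f$ bounded, then $\cK X=K*f$. If $\theta<1/2$ and $X$ is as in Lemma \ref{bdg}, then $\cK X$ is a continuous version of $\int_0^tK(t-r)\Psi(r)\,dW(r)$.
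\end{lemma}

\begin{proof}
By \eqref{kernel}, the first term is at most $ct^{a(s)+\theta-1}[X]_{\theta,t}$ and the integrand is at most $cr^{a(s)+\theta-2}[X]_{\theta,t}$. This gives the bound, and continuity follows by dominated convergence. In both special cases, integration by parts gives
\[
\int_0^{t-\delta}K(t-r)\,dX(r)=K(\delta)\big(X(t-\delta)-X(t)\big)+K(t)X(t)-\int_\delta^tK'(r)\big(X(t)-X(t-r)\big)\,dr .
\]
It remains to let $\delta\to0$.
\end{proof}

\begin{definition}
A \emph{control} is an adapted process with paths in $C([0,T];U)$. Given a control $v$ and a stopping time $\tau\le T$, a \emph{mild solution} of \eqref{eq} on $[0,\tau]$ is an adapted process with continuous paths in $\cH^\beta$ such that, almost surely, for $t\le\tau$,
\begin{equation}\label{mild}
z(t)=M_\eta(t)z_0+K*\big(G(z)+Cv\big)(t)+\int_0^tK(t-r)\hbar(r,z(r))\,dW(r).
\end{equation}
The last term means the continuous version given by Lemma \ref{holder}, with $\Psi=\mathbf 1_{[0,\tau]}\hbar(\cdot,z)$.
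\end{definition}

\begin{definition}\label{defLp}
Let $1\le p<\infty$. Consider the controls with $\E\int_0^T\|v\|_U^p\,dt<\infty$ for which \eqref{eq} has a mild solution on $[0,T]$ with $\E\|z(T)\|^p<\infty$. The equation is \emph{approximately controllable in $L^p$} if the corresponding states $z(T)$ are dense in $L^p(\Sigma,\mu_{T-};H)$.
\end{definition}

Since paths are continuous, $z(T)$ is always $\mu_{T-}$-measurable. Targets without this property cannot be approximated.

\section{Existence and Controllability Results}

Our hypotheses concern only the noise.
\begin{enumerate}
\item[(1)] We have $1/2<\eta<1$, and $\gamma$ is a number with $\beta-\alpha\big(1-\frac1{2\eta}\big)<\gamma\le\beta$. Thus $a(\gamma)>1/2$.
\item[(2)] The map $\hbar:[0,T]\times\cH^\beta\to L_2^\gamma$ is Borel measurable. On each bounded subset of $\cH^\beta$ it is bounded and Lipschitz, uniformly in $t$.
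\item[(3)] Let $\mathcal N$ be the closure of $C(U)\cap\cH^\gamma$ in $\cH^\gamma$, and let $\Pi$ be the orthogonal projection of $\cH^\gamma$ onto $\mathcal N$. For every $n$,
\[
\sup\big\{\|(I-\Pi)\hbar(t,w+\zeta)\|_{L_2^\gamma}:\ t\in[0,T],\ \|w\|_\beta\le n,\ \zeta\in\cV(\omega)\big\}<\infty .
\]
\end{enumerate}
Condition (3) allows a large velocity inside $\omega$ to create large noise only in directions where the control acts directly. It holds if $\hbar$ is bounded, and Section 4 gives unbounded examples. If $\hbar=0$, the stochastic terms below are absent and all the proofs apply to every $\eta\in(0,1)$.

\begin{lemma}\label{local}
Assume (1) and (2). For every control there are increasing stopping times $T_n\le T$ and a process $z$ which is a mild solution on each $[0,T_n]$, with $\|z(T_n)\|_\beta\ge n$ on $\{T_n<T\}$. Two mild solutions on $[0,\tau]$ coincide if their controls agree on $[0,\tau]$.
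\end{lemma}

\begin{proof}
Compose $G$ and $\hbar$ with the radial retraction onto the ball of radius $n$ in $\cH^\beta$. The new coefficients are bounded and globally Lipschitz. Let $\Gamma_nz$ be the corresponding right side of \eqref{mild}. For large $q$ and any stopping time $\tau$,
\begin{equation}\label{lip}
\E\sup_{r\le t\wedge\tau}\|\Gamma_nz(r)-\Gamma_nz'(r)\|_\beta^q\le c_n\int_0^t\E\sup_{r\le t'\wedge\tau}\|z(r)-z'(r)\|_\beta^q\,dt' .
\end{equation}
For the drift this follows from \eqref{kernel} with $s=\sigma$ and H\"older's inequality. For the noise it follows from Lemmas \ref{bdg} and \ref{holder} with $s=\gamma$ and $1-a(\gamma)<\theta<1/2$.

Hence an iterate of $\Gamma_n$ is a contraction on the adapted processes $z$ for which $z-M_\eta z_0-K*Cv$ lies in $L^q(\Sigma;C([0,T];\cH^\beta))$. Let $z_n$ be the fixed point and let $T_n=\inf\{t:\|z_n(t)\|_\beta\ge n\}\wedge T$. Then $z_n$ solves \eqref{mild} on $[0,T_n]$.

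For uniqueness, stop two solutions when either norm reaches $n$, and apply \eqref{lip} and Gronwall's lemma. Uniqueness also shows that $T_n\le T_{n+1}$ and that the $z_n$ are consistent.
\end{proof}

We call $z$ the maximal solution. We now construct the control. Fix a ball $B(x_0,4R)$, $R\le1$, whose closure lies in $\omega$. Put $\omega_0=B(x_0,3R)$, and let $\cZ$ be the closure of $\cV(\omega_0)$ in $\cH^6$. Then $\cZ\subset U$, and $C$ is the identity on $\cZ$. Define
\[
\cT(g,\zeta)=Cg-A_\alpha\zeta,\qquad (g,\zeta)\in U\times\cZ .
\]

\begin{lemma}\label{runge}
There is $b>0$, depending only on $\cO$ and $\omega_0$, with the following property. Let $-2\le s\le3$ and $m>s$. For each $\rho\in(0,1]$ there is a bounded linear map $S_\rho:\cH^m\to\cZ\times\cZ$ such that
\[
\|\cT S_\rho x-x\|_s\le\rho\|x\|_m,\qquad \|S_\rho\|\le\exp\big(c\rho^{-b/(m-s)}\big),
\]
with $c$ independent of $\rho$.
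\end{lemma}

\begin{proof}
We regard $\cT$ as an operator from $\cZ^2$ to $\cH^s$. Let $N\ge1$, $\|\phi\|_{-s}=1$ and $\|P_N\phi\|_{-s}\ge e^{-N}$. In Steps 1--3 we prove, with $c$ independent of $N$ and $\phi$, that
\begin{equation}\label{obs}
\|\cT^*\phi\|\ge\exp(-cN^b).
\end{equation}

\emph{Step 1: smoothing.} For $\lambda\ge0$ set
\begin{equation}\label{psi}
\psi(\lambda)=\int_0^\infty\frac{\cos(t\lambda)\,dt}{(t^2+R^2/4)^{(1+\alpha)/2}}
=\frac{\sqrt\pi}{2\Gamma(\frac{1+\alpha}2)}\int_0^\infty u^{\frac\alpha2-1}e^{-\frac{R^2u}4-\frac{\lambda^2}{4u}}\,du .
\end{equation}
The second form is obtained by writing the power as a Gamma integral. It gives
\[
e^{-c(1+\lambda)}\le\psi(\lambda)\le ce^{-R\lambda/4}.
\]
For the lower bound, restrict to $1+\lambda\le u\le2+\lambda$. For the upper bound, use $R^2u/16+\lambda^2/(4u)\ge R\lambda/4$. Thus $\varphi=\psi(\Lambda)\phi$ satisfies
\begin{equation}\label{smooth}
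\|\varphi\|\ge e^{-cN},\qquad \|e^{R\Lambda/8}\varphi\|_4\le c .
\end{equation}
For a large constant $c_1$, it follows that $\|(I-P_{c_1N})\varphi\|_4\le\|\varphi\|$. Hence $\|\varphi\|_4\le cN^4\|\varphi\|$.

Among the functions $\partial_i\varphi_j-\partial_j\varphi_i$, let $\Omega$ be one with the largest supremum norm, and keep its indices $i,j$ fixed. As $\varphi$ is solenoidal and vanishes on $\partial\cO$, we have $\|\nabla\varphi\|_{L^2}=\|\operatorname{curl}\varphi\|_{L^2}$. Therefore $\|\varphi\|\le c\|\Omega\|_\infty$. The embedding $H^4(\cO)\subset C^2(\overline\cO)$ gives
\begin{equation}\label{grad}
\|\nabla\Omega\|_\infty\le c\min\{1,\ N^4\|\Omega\|_\infty\}.
\end{equation}
Moving inward from a maximum point of $|\Omega|$ if necessary, we find $\bar x\in\cO$ with
\[
\operatorname{dist}(\bar x,\partial\cO)\ge c^{-1}N^{-4},\qquad |\Omega(\bar x)|\ge\tfrac12\|\Omega\|_\infty\ge e^{-cN}.
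\]

\emph{Step 2: a test field in the control region.} Since $\operatorname{curl}A=-\Delta\operatorname{curl}$, the curl of $\cosh(t\Lambda)\varphi$ is harmonic in $(x,t)\in\cO\times(-R/8,R/8)$. By \eqref{smooth} it is bounded there by a constant $M$. Whenever $B(x,5\delta)\subset\cO$, interior estimates therefore give
\[
|\partial^k\Omega|\le M\,|k|!\,(c/\delta)^{|k|}\quad\text{on }B(x,4\delta),\qquad k\in\mathbb N_0^d .
\]
By \cite[Theorem 4]{AEWZ}, a result due to Vessella, an analytic function with these bounds satisfies
\begin{equation}\label{three}
\sup_{B(x,2\delta)}\frac{|\Omega|}M\le c\Big(\sup_{B(x,\delta)}\frac{|\Omega|}M\Big)^{\vartheta}.
\end{equation}
Here $c$ and $\vartheta\in(0,1)$ depend only on $\cO$ and $R$.

There are points $x_0,x_1,\dots,x_J=\bar x$ and radii $r_l$, with $r_0\le R$, such that
\[
B(x_l,5r_l)\subset\cO,\quad B(x_{l+1},r_{l+1})\subset B(x_l,2r_l),\quad J\le c_0\big(1+|\log\operatorname{dist}(\bar x,\partial\cO)|\big),
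\]
where $c_0=c_0(\cO,\omega_0)$. To obtain them, cross the interior with balls of fixed size, and then approach $\bar x$ along a normal with geometrically decreasing radii. Iterating \eqref{three} gives
\[
e^{-cN}\le c\Big(\sup_{B(x_0,R)}|\Omega|/M\Big)^{\vartheta^J}.
\]
With $b_0=1+4c_0|\log\vartheta|$ we have $N\vartheta^{-J}\le cN^{b_0}$. Hence some $x_*\in B(x_0,R)$ satisfies
\[
|\Omega(x_*)|\ge\eps_N:=\exp(-cN^{b_0}).
\]

Fix a nonnegative Gevrey function $\chi\in C_c^\infty(B(0,1))$ with integral one and $|\partial^k\chi|\le c^{|k|+1}(|k|!)^2$. Put $\chi_h=h^{-d}\chi(\cdot/h)$, where $h<R$ is a small constant multiple of $\eps_N$. Let $\xi$ have components $\xi_i=\partial_j\chi_h(\cdot-x_*)$ and $\xi_j=-\partial_i\chi_h(\cdot-x_*)$, any other component being zero. Then $\xi\in\cV(B(x_0,2R))$. By \eqref{grad} and the bounds on $\chi$,
\begin{equation}\label{test}
|\langle\phi,\psi(\Lambda)\xi\rangle|=\Big|\int\Omega\,\chi_h(\cdot-x_*)\Big|\ge\frac{\eps_N}2,\qquad
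\|\xi\|_{2n}=\|\Delta^n\xi\|\le\Big(\frac{cn}h\Big)^{cn}\quad(n\ge1).
\end{equation}

\emph{Step 3: approximation of $\psi(\Lambda)\xi$.} The solution of the wave equation in $\mathbb R^d$ with data $(\xi,0)$ is solenoidal, and for $|t|\le R$ it has compact support in $\omega_0$. For these times it also solves $u''+Au=0$. Hence
\begin{equation}\label{speed}
\cos(t\Lambda)\xi\in\cV(\omega_0),\qquad |t|\le R .
\end{equation}
Let $p_k$ be the Taylor polynomial of the cosine of degree $2k$. Since $0<\alpha<2$, the integrals
\[
d_k=\int_0^\infty t^{-1-\alpha-2k}\big(\cos t-p_k(t)\big)\,dt,\qquad k\ge0,
\]
converge and are bounded in $k$. Rescaling in each mode gives
\begin{align}
\int_R^\infty\frac{\cos(t\Lambda)\xi}{t^{1+\alpha+2k}}\,dt
=d_k\Lambda^\alpha A^k\xi+\int_R^\infty\frac{p_k(t\Lambda)\xi}{t^{1+\alpha+2k}}\,dt
-\int_0^R\frac{(\cos(t\Lambda)-p_k(t\Lambda))\xi}{t^{1+\alpha+2k}}\,dt .\label{moment}
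\end{align}
The operator $p_k(t\Lambda)$ is a polynomial in $A$, and $A$ preserves $\cV(\omega_0)$. By \eqref{speed}, the last two integrals belong to $\cZ$. Thus the right side of \eqref{moment} is the image under $\cT$ of an element of $\cZ^2$ of norm at most $c^{k+1}\|\xi\|_{2k+8}$.

Now split the first integral in \eqref{psi} at $t=R$. By \eqref{speed}, the part over $(0,R)$ contributes an element of $\cZ$ to $\psi(\Lambda)\xi$. For $t\ge R$ we expand
\[
(t^2+R^2/4)^{-\frac{1+\alpha}2}=\sum_{k\ge0}\binom{-(1+\alpha)/2}{k}(R/2)^{2k}\,t^{-1-\alpha-2k}.
\]
The binomial coefficients have modulus at most $k+1$, so the terms with $k>n$ add up to at most $c2^{-n}t^{-1-\alpha}$. By \eqref{moment} there is $u_n\in\cZ^2$ with
\[
\|\psi(\Lambda)\xi-\cT u_n\|_s\le c2^{-n}\|\xi\|_6,\qquad \|u_n\|\le c^{n+1}\|\xi\|_{2n+8}.
\]
Take $n=\lceil c_2N^{b_0}\rceil$ with $c_2$ large. Then \eqref{test} gives $|\langle\phi,\cT u_n\rangle|\ge\eps_N/4$ and $\|u_n\|\le\exp(cN^{2b_0})$. This proves \eqref{obs} with $b=2b_0$.

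\emph{Step 4: duality.} By \eqref{obs} and homogeneity, every $\phi\in\cH^{-s}$ satisfies
\[
\|P_N\phi\|_{-s}^2\le e^{-2N}\|\phi\|_{-s}^2+e^{2cN^b}\|\cT^*\phi\|^2=\|F^*\phi\|^2 ,
\]
where $F:\cH^s\times\cZ^2\to\cH^s$ is given by $F(x,u)=e^{-N}x+e^{cN^b}\cT u$. By Douglas' lemma \cite{Do}, such an inequality implies that $P_N=F\circ(D_1,D_2)$ for a linear contraction $(D_1,D_2):\cH^s\to\cH^s\times\cZ^2$. The operator $S=e^{cN^b}D_2$ then satisfies
\[
\|\cT Sx-x\|_s\le e^{-N}\|x\|_s+N^{s-m}\|x\|_m .
\]
It remains to take $N=c\rho^{-1/(m-s)}$ with $c$ large.
\end{proof}

The next lemma passes from approximation in space to approximation of a rough force $dX$, using only the past of $X$. Its error does not depend on the size of $X$. This is the source of the almost sure conclusions.

\begin{lemma}\label{causal}
Let $s,\theta$ be as in Lemma \ref{holder}, let $Y$ be a separable Hilbert space, and let $\iota:Y\to\cH^s$ be bounded and linear. Suppose that for each $\rho\in(0,1]$ there is a bounded linear map $S_\rho:Y\to U\times\cZ$ with $\|\cT S_\rho x-\iota x\|_s\le\rho\|x\|_Y$.

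Then for every $\eps>0$ there are positive numbers $\delta_n\downarrow0$, numbers $\rho_n=c_*n^{-3}$ with $c_*\in(0,1]$, and a map $\Phi:C_0^\theta(Y)\to C^1([0,T];U\times\cZ)$, Borel for the uniform topology on its domain, such that:
\begin{enumerate}
\item[(a)] $\Phi X$ vanishes at $0$ and at $T$, and $\sup_t\|K*(\cT\Phi X)(t)-\cK(\iota X)(t)\|_\beta\le\eps$;
\item[(b)] if $[X]_\theta,[X']_\theta\le n$ and $X=X'$ on $[0,t]$, then $\Phi X=\Phi X'$ on $[0,(t+\delta_n)\wedge T]$;
\item[(c)] if $[X]_\theta\le n$, then $\|\Phi X\|_{C^1}\le cn^c\max_{k\le n}\|S_{\rho_k}\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $t_0=0$ and, for $k\ge1$,
\[
t_k=\max\{t\le T:[X]_{\theta,t}\le k\},\qquad X^k=X(\cdot\wedge t_k)-X(\cdot\wedge t_{k-1}).
\]
Each $t_k$ is upper semicontinuous in $X$, hence Borel. We have $[X^k]_\theta\le k$ and $X=\sum_kX^k$. If $[X]_\theta\le n$, then $X^k=0$ for $k>n$. The restriction of $X^k$ to $[0,t]$ depends only on that of $X$.

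Fix $\theta'\in(1-a(s),\theta)$ and define $\delta_k$ by $\delta_k^{\theta-\theta'}=\rho_k=c_*k^{-3}$, with $c_*$ so small that $2\delta_1<T$. Let $j_k(r)=\delta_k^{-1}j(r/\delta_k)$, where $j\in C_c^\infty(1,2)$ is a probability density. Extend $X^k$ by zero to negative times and set
\[
\widetilde X^k(t)=\int j_k(r)\,X^k\big((t-r)\wedge(T-2\delta_k)\big)\,dr,\qquad
\Phi X=\sum_kS_{\rho_k}\frac{d}{dt}\widetilde X^k .
\]
The path $\widetilde X^k$ vanishes near $0$ and is constant near $T$. Its value at $t$ uses $X$ only up to time $t-\delta_k$. Its first two derivatives are bounded by $ck\delta_k^{-2}$. This proves (b), (c) and the first part of (a).

We also have $[\widetilde X^k]_\theta\le k$ and $\sup_t\|\widetilde X^k-X^k\|_Y\le k(2\delta_k)^\theta$. By interpolation, $[\widetilde X^k-X^k]_{\theta'}\le ck\rho_k$. Lemma \ref{holder}, used with exponent $\theta'$, gives
\[
\|K*(\cT\Phi X)-\cK\iota X\|_\beta\le\sum_k\Big(\|\cK(\cT S_{\rho_k}-\iota)\widetilde X^k\|_\beta+\|\cK\iota(\widetilde X^k-X^k)\|_\beta\Big)\le c\,c_*\sum_kk^{-2}.
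\]
The last constant $c$ does not depend on $c_*$, so (a) holds for small $c_*$.
\end{proof}

We shall apply Lemma \ref{causal} four times. By Lemma \ref{prod} and condition (1), we can fix exponents with
\begin{align*}
&\max\{-1,\beta-\alpha\}<s_1=s_3<\sigma, &&1-a(s_1)<\theta_1=\theta_3<1,\\
&\beta-\alpha<s_2=s_4<\gamma, &&1-a(s_2)<\theta_2=\theta_4<1/2 .
\end{align*}
The remaining data are as follows.
\begin{itemize}
\item $Y_1=\cH^\sigma$ and $Y_2=\cH^\gamma$. The maps $\iota_1,\iota_2$ are the inclusions, and $S_\rho$ comes from Lemma \ref{runge}.
\item $Y_3$ consists of the $F\in H^{\sigma+1}(\cO)^{d\times d}$ which vanish outside $\omega_0$, and $\iota_3=P\dv$. As $0<\sigma-s_3<1$, for $h<R$ we have $\|\chi_h*F-F\|_{H^{s_3+1}}\le ch^{\sigma-s_3}\|F\|_{Y_3}$. By Lemma \ref{prod} we may take $S_\rho F=(\dv(\chi_h*F),0)$, with $h$ a small multiple of $\rho^{1/(\sigma-s_3)}$. In this case $\|S_\rho\|\le c\rho^{-c}$.
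\item $Y_4=\mathcal N$, and $\iota_4$ is the inclusion. The unit ball of $\mathcal N$ is precompact in $\cH^{s_4}$. So it lies within $\cH^{s_4}$-distance $\rho$ of a finite-dimensional subspace $V\subset C(U)\cap\cH^\gamma$. The first component of $S_\rho$ is the $\cH^{s_4}$-orthogonal projection onto $V$, followed by a linear right inverse of $C$ on $V$. The second component is zero.
\end{itemize}
We call the resulting maps $\Phi_1,\dots,\Phi_4$. Note that the $\cZ$-components of $\Phi_3$ and $\Phi_4$ vanish.

\begin{theorem}\label{T1}
Assume (1)--(3). Let $y$ be an adapted process with continuous paths in $\cH^\beta$ and $y(0)=z_0$, and let $\eps>0$. There is a control $v$ for which \eqref{eq} has a unique mild solution $z$ on $[0,T]$, and there is an adapted continuous $\cZ$-valued process $\zeta$ with $\zeta(0)=\zeta(T)=0$, such that
\[
\sup_{0\le t\le T}\|z(t)-\zeta(t)-y(t)\|_\beta\le\eps\qquad\text{almost surely.}
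\]
In particular, $\|z(T)-y(T)\|_\beta\le\eps$ and $\sup_t\|z(t)-y(t)\|_{L^2(\cO\setminus\omega)}\le\lambda_1^{-\beta}\eps$ almost surely.
\end{theorem}

One more lemma lets us replace $y$ by a solution of the linear equation.

\begin{lemma}\label{refer}
For $y$ as above and $\eps>0$, there is an adapted process $f$ with continuous paths in $\cH^\beta$ such that $\bar y=M_\eta z_0+K*f$ satisfies $\sup_t\|\bar y-y\|_\beta\le\eps$ almost surely.
\end{lemma}

\begin{proof}
The law of $x=y-M_\eta z_0$ is tight on the space of continuous $\cH^\beta$-valued paths starting at $0$. So $x$ lies almost surely in an increasing union of nonempty compact sets $\mathcal C_k$. We add to $\mathcal C_k$ all stopped versions of its elements, which preserves compactness. Put $t_0=0$ and
\[
t_k=\max\{t\le T:x(\cdot\wedge t)\in\mathcal C_k\},\qquad x^k=x(\cdot\wedge t_k)-x(\cdot\wedge t_{k-1}).
\]
Each $x^k$ is adapted and lies in the compact set $\mathcal C_k-\mathcal C_k$. Almost surely, $x=\sum_kx^k$ is a finite sum.

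Extend $x^k$ by zero to negative times. By compactness there are a deterministic $N_k$ and a deterministic mollifier $l_k\in C_c^\infty(0,\infty)$ such that $\sup_t\|P_{N_k}l_k*x^k-x^k\|_\beta\le2^{-k}\eps$. The process $\tilde x=\sum_kP_{N_k}l_k*x^k$ is adapted, starts at $0$, and has smooth paths in $\cH^6$. By \eqref{inverse} we may take $f=\D\tilde x+A_\alpha\tilde x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $f$, $\bar y$ and $\Phi_1,\dots,\Phi_4$ with accuracy $\eps/5$. Let $\delta_n$ be the smallest of the four delays in Lemma \ref{causal}(b). All time intervals below are intersected with $[0,T]$.

\emph{Step 1: the feedback.} Let $u=(v,\zeta)$ be adapted, with continuous paths in $U\times\cZ$. Let $z$ be the maximal solution for $v$, and put $w=z-\zeta$. As long as $z$ exists, define $Y_i$-valued processes
\begin{align*}
X_1(t)&=\int_0^t\big(f-G(w)\big)\,dr, & X_2(t)&=-\int_0^t(I-\Pi)\hbar(r,z)\,dW,\\
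X_3(t)&=\int_0^t(z\otimes z-w\otimes w)\,dr, & X_4(t)&=-\int_0^t\Pi\hbar(r,z)\,dW .
\end{align*}
Since $X_1+\iota_3X_3=\int_0^\cdot(f-G(z))\,dr$, formula \eqref{mild} becomes
\begin{equation}\label{rewrite}
z=\bar y+K*Cv-\sum_{i=1}^4\cK\iota_iX_i .
\end{equation}
Set
\[
Q(t)=\sup_{r\le t}\|z(r)-z_0\|_\beta+\sum_{i=1}^4[X_i]_{\theta_i,t},\qquad \tau_n(u)=\inf\{t:Q(t)\ge n\}\wedge T .
\]
Each $X_i$ is locally H\"older continuous with an exponent larger than $\theta_i$. Hence $Q$ is continuous, and $Q(0)=0$. By Lemma \ref{local}, $\tau_n(u)$ is a stopping time and $z$ exists on $[0,\tau_n(u)]$. We define
\begin{equation}\label{feedback}
\cF_nu=(\hat g+\D\hat\zeta,\ \hat\zeta),\qquad\text{where}\quad(\hat g,\hat\zeta)=\sum_{i=1}^4\Phi_i\big(X_i(\cdot\wedge\tau_n(u))\big).
\end{equation}
By Lemma \ref{causal}, $\cF_nu$ is adapted and continuous, and it vanishes at time $0$.

\emph{Step 2: fixed points.} Suppose that $u=u'$ on $[0,t]$. By Lemma \ref{local}, the associated $z$, $X_i$ and $Q$ agree up to $t\wedge\tau_n(u)\wedge\tau_n(u')$. Hence $t\wedge\tau_n(u)=t\wedge\tau_n(u')$, and the stopped paths in \eqref{feedback} agree on $[0,t]$. Their seminorms are at most $n$, so $\cF_nu=\cF_nu'$ on $[0,t+\delta_n]$.

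By induction, $\cF_n^k0=\cF_n^{k+1}0$ on $[0,k\delta_n]$. After finitely many iterations we therefore reach a fixed point $u_n=(v_n,\zeta_n)$ of $\cF_n$. Write $\tau_n=\tau_n(u_n)$.

We claim that $\tau_{n+1}\ge\tau_n$ and that $u_{n+1}=u_n$ on $[0,\tau_n]$. Suppose that the two pairs agree up to $\tau=\tau_n\wedge k\delta_{n+1}$, as they do for $k=0$. The associated $z$, $X_i$ and $Q$ agree up to $\tau\wedge\tau_{n+1}$. There $Q\le n$, so $\tau_{n+1}\ge\tau$. Thus the stopped paths defining $u_n$ and $u_{n+1}$ agree on $[0,\tau]$. Lemma \ref{causal}(b) gives $u_n=u_{n+1}$ on $[0,\tau+\delta_{n+1}]$, and the claim follows by induction on $k$.

We thus obtain processes $v,\zeta,z,w,X_i,Q$ on the predictable set $\mathcal I=\bigcup_n[0,\tau_n]$.

\emph{Step 3: the error.} By \eqref{inverse} and \eqref{feedback},
\[
K*Cv_n=\zeta_n+\sum_{i=1}^4K*\cT\Phi_i\big(X_i(\cdot\wedge\tau_n)\big).
\]
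Insert this into \eqref{rewrite} on $[0,\tau_n]$ and apply Lemma \ref{causal}(a). We obtain
\begin{equation}\label{error}
\|w(t)-\bar y(t)\|_\beta\le4\eps/5\qquad\text{on }\mathcal I .
\end{equation}

\emph{Step 4: no explosion.} The bounds in this step hold almost surely, with random constants independent of $n$.

By \eqref{error}, $w$ is bounded in $\cH^\beta$ on $\mathcal I$. Hence $\sup_n[X_1]_{\theta_1,\tau_n}<\infty$. Condition (3) extends to $\zeta\in\cZ$ by continuity. So $\mathbf 1_{\mathcal I}(I-\Pi)\hbar(\cdot,z)$ has bounded paths, and Lemma \ref{bdg} gives $\sup_n[X_2]_{\theta_2,\tau_n}<\infty$.

Only $\Phi_1$ and $\Phi_2$ contribute to $\zeta_n$. By Lemma \ref{causal}(c), $\zeta$ is therefore bounded in $\cZ$ on $\mathcal I$, and so $z=w+\zeta$ is bounded in $\cH^\beta$ on $\mathcal I$. Lemma \ref{prod}, condition (2) and Lemma \ref{bdg} now bound the seminorms of $X_3$ and $X_4$.

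We have shown that $\sup_nQ(\tau_n)<\infty$. Since $Q(\tau_n)=n$ whenever $\tau_n<T$, almost surely $\tau_n=T$ for all large $n$. Thus $v$ is a control and $z$ is a mild solution on $[0,T]$. It is unique by Lemma \ref{local}. Lemma \ref{causal}(a) gives $\zeta(0)=\zeta(T)=0$, and the estimate follows from \eqref{error} and the choice of $\bar y$.
\end{proof}

\begin{rmk}
Three of the restrictions in Theorem \ref{T1} cannot be dropped.

(i) If $\eta\le1/2$, then $K(t)e_k\sim t^{\eta-1}e_k/\Gamma(\eta)$ is not square integrable at $0$. The stochastic integral in \eqref{mild} is then undefined for every nonzero constant $\hbar$.

For the other two, let $z_0=0$, suppose that $\cO\setminus\overline\omega\ne\emptyset$, and take $e\in\cV(\cO\setminus\overline\omega)$ with $\|e\|=1$. Then $\langle Cv,e\rangle=0$. The identity $I^{1-\eta}K=I-A_\alpha\int_0^\cdot K$ and the stochastic Fubini theorem give
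\begin{equation}\label{weak}
I^{1-\eta}\langle z,e\rangle(t)=\int_0^t\big(\langle G(z),e\rangle-\langle z,A_\alpha e\rangle\big)\,dr+\Big\langle\int_0^t\hbar(r,z)\,dW,\ e\Big\rangle .
\end{equation}

(ii) The theorem fails for $\alpha=2$, even with $\hbar=0$. In that case \eqref{weak} involves $z$ only outside $\omega$. Taking $y(t)=te$ and letting $\eps\to0$ would give $t^{2-\eta}/\Gamma(3-\eta)=-\nu\|e\|_1^2t^2/2$, which is impossible.

(iii) Condition (3) cannot be replaced by global Lipschitz continuity. Let $\hbar(z)\,dW=(1+\|z\|)e\,dW_1$, and suppose that $\sup_t\|z\|_{L^2(\cO\setminus\omega)}\le\eps\le1$ almost surely. The drift in \eqref{weak} is at most $c(1+\|z\|)$ in modulus. By Girsanov's theorem, the left side is a local martingale under an equivalent measure, with quadratic variation at least $T$ at time $T$. It is also bounded by $\eps T^{1-\eta}/\Gamma(2-\eta)$. Hence $\eps\ge\Gamma(2-\eta)T^{\eta-1/2}$, and the theorem fails for $y=0$.

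Items (ii) and (iii) concern the approximation of whole paths. They do not decide controllability at the final time.
\end{rmk}

\begin{theorem}\label{T2}
Assume (1)--(3). For every $\mu_{T-}$-measurable $H$-valued random variable $z_T$ and every $\eps>0$, there is a control for which \eqref{eq} has a unique mild solution on $[0,T]$ and
\[
\|z(T)-z_T\|\le\eps\qquad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
The space $H$ is separable and $\cH^\beta$ is dense in it. So there is a $\mu_{T-}$-measurable $\xi$, taking countably many distinct values $x_j\in\cH^\beta$, with $\|\xi-z_T\|\le\eps/2$.

Put $t_k=(1-2^{-k})T$ for $k\ge0$. Let $\xi_k=x_j$ if $\mathcal P(\xi=x_j\mid\mu_{t_k})>1/2$, and let $\xi_k=0$ if there is no such $j$. By L\'evy's zero-one law, almost surely $\xi_k=\xi$ for all large $k$.

Let $y$ be affine on each $[t_k,t_{k+1}]$, with $y(0)=z_0$, $y(t_{k+1})=\xi_k$ and $y(T)=\xi$. This process is adapted. It is almost surely constant near $T$, hence continuous. Now apply Theorem \ref{T1} with accuracy $\lambda_1^\beta\eps/2$.
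\end{proof}

The cost estimate in Lemma \ref{runge} has not been used so far. It gives moment bounds when the noise is smooth in space.

\begin{theorem}\label{T3}
Assume (1) and (2), and let $z_0\in L^\infty(\Sigma;\cH^\beta)$. Suppose that
\begin{equation}\label{smoothnoise}
\sup_{t,z}\|\hbar(t,z)\|_{L_2^m}<\infty\qquad\text{for }m=\gamma+6b,
\end{equation}
where $b$ is the exponent in Lemma \ref{runge}. Then \eqref{eq} is approximately controllable in $L^p$ for every $p\in[1,\infty)$. The controls can be chosen so that
\[
\E\sup_{0\le t\le T}\big(\|v(t)\|_U^q+\|z(t)\|_\beta^q\big)<\infty\qquad\text{for all }q\in[1,\infty) .
\]
\end{theorem}

\begin{proof}
Let $z_T\in L^p(\Sigma,\mu_{T-};H)$ and $\eps>0$. By martingale convergence, projection and truncation, there are $t_*<T$, $N$ and a bounded $\mu_{t_*}$-measurable $\xi$ with values in $P_NH$ such that
\[
\|z_T-M_\eta(T)z_0-\xi\|_{L^p(\Sigma;H)}\le\eps .
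\]
Take a smooth scalar function $l$ with $l=0$ on $[0,t_*]$ and $l(T)=1$. Then $f=(\D l)\xi+lA_\alpha\xi$ is adapted and continuous. By \eqref{inverse}, $\bar y=M_\eta z_0+K*f=M_\eta z_0+l\xi$. Both $f$ and $\bar y$ are bounded in $\cH^\beta$ by deterministic constants.

Repeat the proof of Theorem \ref{T1} with this $f$, with $\Pi$ replaced by $0$, and with $Y_2=\cH^m$. Then $X_4=0$, and \eqref{smoothnoise} takes the place of (3) in Step 4. We obtain a global solution with
\[
\|z(T)-z_T\|_{L^p(\Sigma;H)}\le(1+\lambda_1^{-\beta})\eps .
\]
Since $\tau_n=T$ for large $n$, the pair $(v,\zeta)$ is given by \eqref{feedback} with the unstopped paths $X_i$.

By \eqref{error}, $w$ and $[X_1]_{\theta_1}$ are bounded by deterministic constants. By Lemma \ref{bdg}, the seminorm $\Theta=[X_2]_{\theta_2}$, taken in $\cH^m$, has a finite exponential moment. As $b/(m-s_2)\le1/6$, the operators used in $\Phi_2$ satisfy $\|S_{\rho_k}\|\le\exp(c\sqrt k)$. Lemma \ref{causal}(c) gives
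\[
\|\Phi_1X_1\|_{C^1}+\|\Phi_2X_2\|_{C^1}\le c\,e^{c\sqrt\Theta}.
\]
This bounds $\zeta$ in $C^1([0,T];\cZ)$. By Lemma \ref{prod}, $[X_3]_{\theta_3}\le c(1+\sup_t\|\zeta\|_6)^2$. The operators used in $\Phi_3$ have polynomial cost, so $\|\Phi_3X_3\|_{C^1}\le c(1+[X_3]_{\theta_3})^c$. Altogether,
\[
\sup_t\big(\|v(t)\|_U+\|z(t)\|_\beta\big)\le c\,e^{c\sqrt\Theta},
\]
and the right side has moments of all orders.
\end{proof}

\begin{rmk}
When $\mu_{T-}=\mu_T$, Definition \ref{defLp} gives approximate controllability in the sense of \cite[Definition 3]{CRN}. Thus Theorem \ref{T3} yields the conclusion of \cite[Theorem 2]{CRN} for the full convection term and a localized force. Our global existence statements refer to the controls constructed above. For an arbitrary control we prove only Lemma \ref{local}.
\end{rmk}

\section{Example}

The example in \cite{CRN} uses $\eta=0.7$, $\alpha=1.8$ and $\nu=0.1$, with no convection and a control acting on the whole domain. We keep these values and restore convection. Let $\cO$ be the unit ball of $\mathbb R^3$, let $\omega$ be any small ball inside it, and consider
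\[
{}^C\!D^{0.7}z+0.1\,A^{0.9}z+P(z\cdot\nabla)z=P(\mathbf 1_\omega v)+\hbar(z)\frac{dW}{dt},\qquad z(0)=z_0 .
\]
Here $z_0\in\cH^1$ is deterministic and the filtration is generated by $W$. Condition \eqref{beta} reads $0.75<\beta<2.3$, so we may take $\beta=\gamma=1$.

\emph{Linear noise.} Let $\hbar(z)\,dW=0.05\,z\,dW_1$, as in \cite{CRN}. Since $\cV(\omega)\subset\mathcal N$, we have $(I-\Pi)(w+\zeta)=(I-\Pi)w$, and (3) holds. By Theorem \ref{T2}, every $\mu_T$-measurable $H$-valued target can be reached almost surely up to any given error. The same argument covers the superlinear noise $\|z\|_{L^2(\cO\setminus\omega)}^2\,z\,dW_1$.

\emph{Smooth bounded noise.} Let
\[
\hbar(z)\,dW=\sum_ke^{-\lambda_k}\cos\big(\langle z,e_k\rangle\big)\,e_k\,dW_k .
\]
This coefficient is bounded and Lipschitz with values in every $L_2^m$. Hence Theorem \ref{T3} applies as well.

\emph{Rough noise in the plane.} With the same parameters in a disc, $\alpha(1-\frac1{2\eta})=18/35>0.51$. So $\beta=0.51$ and $\gamma=0$ are allowed. Theorems \ref{T1} and \ref{T2} then cover every bounded Lipschitz map $\hbar:H\to L_2^0$, which is the class of noise considered in \cite[Theorem 2]{CRN}.

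\end{document}
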